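\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\renewcommand{\theproblem}{\Alph{problem}}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ipw}{\mathrm{IPW}}
\newcommand{\sipw}{\mathrm{SIPW}}
\newcommand{\elw}{\mathrm{ELW}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\toprob}{\overset{p}{\longrightarrow}}

\begin{document}
\title{Empirical likelihood weighting: a short proof of asymptotic normality and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical likelihood weighting (ELW) was proposed by Liu and Fan as a stable replacement for inverse probability weighting (IPW). Their main theorem says that, under second-moment conditions, the ELW estimator of a mean with missing data is asymptotically normal and at least as efficient as the IPW and stabilized IPW estimators. Such results are usually proved by finding the order of a Lagrange multiplier and then expanding in it. We give a proof that does neither. The ELW estimator is exactly the IPW estimator minus a multiple of a control variate, and the coefficient is a weighted mean of the observed responses. Applying this identity to the numerator and denominator of its own coefficient shows that the coefficient converges, and Slutsky's theorem completes the proof. One of the original assumptions is not needed. The same argument gives the corresponding theorem for sampling without replacement. We also correct the stated condition for equality of the asymptotic variances.
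\end{abstract}

\section{Introduction}

When units are observed with unequal probabilities, the classical way to remove selection bias is inverse probability weighting (IPW), either in the form of \citet{HT1952} or in the stabilized form (SIPW) of \citet{Hajek1971}. Both can behave badly when some probabilities are small. \citet{LF2021} proposed to weight the observations by the masses of a maximum empirical likelihood (EL) estimator instead, and called the method empirical likelihood weighting (ELW). We follow the statements and numbering of that paper, whose journal version is \citet{LF2023}. Two of its settings concern us.

\begin{problem}[Missing data]\label{prob-a}
The pairs $(D_i,Z_i)$, $1\le i\le N$, are independent copies of $(D,Z)$, where $D\in\{0,1\}$, and $Z_i$ is fully observed when $D_i=1$. The propensity score $\pi(Z)=\pr(D=1\mid Z)$ is known and positive. The target is $\theta_0=\e\{g(Z)\}\in\mathbb{R}^q$.
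\end{problem}

\begin{problem}[Unequal probability sampling without replacement]\label{prob-b}
The values $Z_1,\ldots,Z_N$ are fixed. The sampling indicators $D_i$ may be dependent and have known means $\pi_i>0$. The target is $\theta_N=N^{-1}\sum_{i=1}^N g(Z_i)$.
\end{problem}

The main result of Liu and Fan, their Theorem 1, concerns Problem \ref{prob-a}. It states that the ELW estimator is asymptotically normal, with a variance no larger than those of the IPW and SIPW estimators. The difficulty is that the weights are defined implicitly, while neither $g$ nor $1/\pi$ is assumed bounded.

The literature offers two routes to such a result. The first treats the nuisance parameter and the Lagrange multiplier as roots of estimating equations. It establishes their rate of convergence, expands the equations and inverts the linearized system \citep{QL1994}. The second, which is the shortest we know, views ELW as ordinary EL under the single constraint that $D/\pi(Z)$ has mean one. Weights of this kind occur in importance sampling \citep{Hesterberg1995}, missing data \citep{Tan2010}, survey sampling \citep{CK2014} and policy evaluation \citep{KLM2020}. One then follows \citet{Owen1990,Owen2001}: bound the multiplier, expand its equation, and expand the estimator. The proof of Liu and Fan is in a supplement that we have not seen, so our comparisons are with these two routes.

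Both routes end by approximating the estimator with a control variate estimator; see \citet{SG2001} for this connection. Explicit estimators that use the inverse probability weight as a control variate have been studied by \citet{Hesterberg1995}, \citet{Firth2011}, \citet{KU2021} and \citet{Zhao2026}. In particular, Theorem 3 of \citet{KU2021} gives the variance comparison, with its equality cases, for such an estimator when the responses and weights are bounded. These explicit estimators differ from ELW.

In this paper, we prove the theorem directly from a finite-sample identity. The proof has the following features.
\begin{enumerate}
\item
The multiplier is eliminated before any limit is taken. No consistency result or rate is needed for it or for the nuisance parameter, and there is no Taylor expansion or matrix inversion.
\item
Only the moment conditions of Liu and Fan are used. Their assumption $\var\{\pi(Z)\mid D=1\}>0$ can be dropped.
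\item
All three variances are values of one quadratic function. This gives the exact conditions for equality, and shows that the condition stated by Liu and Fan needs correction.
\item
The identity does not depend on how the sample was drawn, so it also applies to Problem \ref{prob-b}.
\end{enumerate}

Section \ref{sec2} defines the estimator and states the identity and the main theorem. Section \ref{sec3} treats Problem \ref{prob-b}, and Section \ref{sec4} discusses the scope of the argument. The proofs are given in full in the supplementary material at the end.

\section{Empirical likelihood weighting}\label{sec2}

In Problem \ref{prob-a}, write $\pi_i=\pi(Z_i)$, and $f_i=f(Z_i)$ for any function $f$. Let $W=D/\pi(Z)$ and $W_i=D_i/\pi_i$, and let
\[
u=1/\pi-1\ge 0
\]
be the odds of being missing. Define
\[
\tilde F(f)=\frac1N\sum_{i=1}^N W_if_i,\qquad \Delta=\tilde F(1)-1 .
\]
Then $\hat\theta_{\ipw}=\tilde F(g)$ and $\hat\theta_{\sipw}=\tilde F(g)/\tilde F(1)$.

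\subsection{ELW estimator}

Let $S=\{i:D_i=1\}$ have size $n$, and let $E_N$ be the event that $\pi_i<1$ for some $i\in S$. We work on $E_N$. Its probability will tend to one, so the values of the estimators off $E_N$ do not matter.

The ELW weights $\hat p_i$ vanish outside $S$. On $S$ they maximize
\[
\sum_{i\in S}\log p_i+(N-n)\log(1-\alpha),
\qquad 1-\alpha=\sum_{i\in S}p_i(1-\pi_i),
\]
over positive $p_i$ with sum one. The ELW estimator is
\[
\hat\theta_{\elw}=\hat F(g),\qquad\text{where}\quad \hat F(f)=\sum_{i=1}^N\hat p_if_i .
\]

The objective is strictly concave and tends to $-\infty$ when any $p_i$ tends to zero. It therefore has a unique maximizer, which satisfies the Lagrange condition
\begin{equation}\label{lagrange}
\frac1{\hat p_i}+\frac{(N-n)(1-\pi_i)}{1-\hat\alpha}=N,\qquad i\in S .
\end{equation}
Here $\hat\alpha=\sum_i\hat p_i\pi_i$, and the constant on the right is found by multiplying by $\hat p_i$ and summing over $S$. With $t=1-(1-n/N)/(1-\hat\alpha)$, equation \eqref{lagrange} reads $1/(N\hat p_i)=\pi_i+t(1-\pi_i)$. Multiplying by $\hat p_i/\pi_i$ gives
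\begin{equation}\label{weights}
W_i/N=\hat p_i(1+tu_i),\qquad 1\le i\le N,
\end{equation}
where both sides are zero for $i\notin S$. We shall use only \eqref{weights} and the fact that the $\hat p_i$ are positive on $S$ and sum to one.

\begin{remark}
These are the weights computed by Algorithm 1 of \citet{LF2021}. Indeed, with $\xi_i=n/N+(1-n/N)\pi_i$, equation \eqref{lagrange} gives $\hat p_i=(1-\hat\alpha)/\{N(\xi_i-\hat\alpha)\}>0$ on $S$. Hence $\hat\alpha$ solves $\sum_{i\in S}(\pi_i-\alpha)/(\xi_i-\alpha)=0$ in $[\min_S\pi_i,\min_S\xi_i)$, as that algorithm requires.
\end{remark}

\subsection{Finite- and large-sample properties}

The following proposition compares ELW with IPW in a given sample. It holds for any numbers $\pi_i\in(0,1]$.

\begin{prop}\label{identity}
On $E_N$, for any vectors $f_1,\ldots,f_N$,
\begin{equation}\label{exact}
\hat F(f)=\tilde F(f)-\frac{\hat F(uf)}{\hat F(u)}\,\Delta ,
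\end{equation}
and consequently
\begin{equation}\label{bound}
\|\hat F(f)-\tilde F(f)\|\le|\Delta|\max_{1\le i\le N}D_i\|f_i\| .
\end{equation}
\end{prop}

Taking $f=g$ in \eqref{exact} gives $\hat\theta_{\elw}=\hat\theta_{\ipw}-\hat G\Delta$, where $\hat G=\hat F(ug)/\hat F(u)$. The numerator and denominator of $\hat G$ are themselves ELW estimators. Asymptotic normality of ELW for $g$ thus reduces to its consistency for $u$ and $ug$, and for consistency the crude bound \eqref{bound} is enough.

To state the theorem, write $A^{\otimes2}=AA^\top$ and let
\[
B_{11}=\e\Big\{\frac1{\pi(Z)}\Big\},\quad
B_{g1}=\e\Big\{\frac{g(Z)}{\pi(Z)}\Big\},\quad
B_{gg}=\e\Big\{\frac{g(Z)^{\otimes2}}{\pi(Z)}\Big\},\quad
G=\frac{B_{g1}-\theta_0}{B_{11}-1}.
\]
For $c\in\mathbb{R}^q$, let $\Sigma(c)=\var\{Wg(Z)-c(W-1)\}$.

\begin{theorem}\label{main}
In Problem \ref{prob-a}, suppose that $\alpha_0=\pr(D=1)\in(0,1)$ and that $B_{11}$ and $B_{gg}$ are finite. Then, as $N\to\infty$,
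\begin{enumerate}
\item[(a)] $\sqrt N(\hat\theta_{\elw}-\theta_0)\tod\mathcal N(0,\Sigma_{\elw})$, where
\[
\Sigma_{\elw}=\Sigma(G)=B_{gg}-\theta_0^{\otimes2}-(B_{11}-1)G^{\otimes2};
\]
\item[(b)] $\sqrt N(\hat\theta_{\ipw}-\theta_0)\tod\mathcal N(0,\Sigma_{\ipw})$, where $\Sigma_{\ipw}=\Sigma(0)=B_{gg}-\theta_0^{\otimes2}$;
\item[(c)] $\sqrt N(\hat\theta_{\sipw}-\theta_0)\tod\mathcal N(0,\Sigma_{\sipw})$, where
\[
\Sigma_{\sipw}=\Sigma(\theta_0)=\Sigma_{\ipw}-\theta_0(B_{g1}-\theta_0)^\top-(B_{g1}-\theta_0)\theta_0^\top+(B_{11}-1)\theta_0^{\otimes2};
\]
\item[(d)] $\Sigma_{\elw}\le\Sigma_{\ipw}$, with equality if and only if $G=0$, and $\Sigma_{\elw}\le\Sigma_{\sipw}$, with equality if and only if $G=\theta_0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{equality}
Part (d) in \citet{LF2021} says that equality is possible only for degenerate $\pi(Z)$. For a fixed $g$ this is false. Let $Z=(Y,X)$, with $Y$ uniform on $\{-1,1\}$ and $X$ independent of $Y$ and uniform on $\{1/3,2/3\}$. Take $\pi(Z)=X$ and $g(Z)=Y$. All their assumptions hold, but $G=\theta_0=0$ and the three variances equal $9/4$.

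The clause is true if it is read as referring to equality for every $g$. If $\pi(Z)$ is non-degenerate, then $\alpha_0B_{11}>1$ by Jensen's inequality. The choice $g=\pi$ then gives $0<G=(1-\alpha_0)/(B_{11}-1)<\alpha_0=\theta_0$, so both inequalities are strict.
\end{remark}

\begin{remark}
Several ingredients are standard. Relations like \eqref{weights}, and the exact expression for the multiplier that follows from them, are familiar in EL \citep{Owen1990,NS2004}. So is the fact that the largest of $N$ independent copies of a square-integrable variable is $o_p(N^{1/2})$ \citep[Chapter 11]{Owen2001}. The control variate form of SIPW that we use appears, for example, in Section 2.5 of \citet{Zhao2026}.

After the bound on the maximum, Owen's route takes three more steps. It proves $t=O_p(N^{-1/2})$. It expands the equation for $t$ and bounds a cubic remainder. It then expands $\hat F(g)$ and bounds a second cubic remainder. We replace all three by \eqref{bound}, applied to the coefficient in \eqref{exact}. This is possible because $u_i\ge0$, and it is the step that we have not seen elsewhere.
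\end{remark}

\section{Extension to unequal probability sampling}\label{sec3}

Consider a sequence of populations and designs as in Problem \ref{prob-b}, with $N\to\infty$ and the index of the sequence suppressed. The estimators are defined as before, with $u_i=1/\pi_i-1$. Put $v_i=(g_i^\top,1)^\top$ and $a_i=\|v_i\|/\pi_i$.

The $D_i$ are called linearly negatively dependent if
\[
\pr(U\le x,\,U'\le y)\le\pr(U\le x)\,\pr(U'\le y)\qquad\text{for all }x,y,
\]
whenever $U$ and $U'$ are positive linear combinations of disjoint sets of the $D_i$. This implies $\cov(D_i,D_j)\le0$ for $i\ne j$. The assumptions below are those of Theorems 4 and 5 of \citet{LF2021}.

\begin{condition}\label{cond}
The $D_i$ are linearly negatively dependent, and
\begin{enumerate}
\item[(a)] $N\var\{\tilde F(v)\}\to V$, a positive definite matrix;
\item[(b)] $N^{-1}\sum_{i\ne j}a_ia_j\cov(D_i,D_j)\to0$;
\item[(c)] $N^{-1}\sum_i a_i^2\,\pr(a_i|D_i-\pi_i|\ge\varepsilon\sqrt N)\to0$ for every $\varepsilon>0$.
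\end{enumerate}
\end{condition}

The covariances have one sign, so by (b) they contribute nothing to the limit in (a). Since $\var(W_i)=u_i$,
\begin{equation}\label{V}
\frac1N\sum_{i=1}^N u_iv_i^{\otimes2}\to V=
\begin{pmatrix}V_{gg}&V_{g1}\\ V_{g1}^\top&V_{11}\end{pmatrix}.
\end{equation}
For Problem \ref{prob-b} we redefine $G=V_{g1}/V_{11}$ and
\begin{equation}\label{sigmaB}
\Sigma(c)=(I_q,-c)\,V\,(I_q,-c)^\top=V_{gg}-V_{11}G^{\otimes2}+V_{11}(c-G)^{\otimes2}.
\end{equation}

\begin{theorem}\label{wor}
Under Condition \ref{cond}, as $N\to\infty$,
\begin{enumerate}
\item[(a)] $\sqrt N(\hat\theta_{\elw}-\theta_N)\tod\mathcal N\{0,\Sigma(G)\}$;
\item[(b)] $\sqrt N(\hat\theta_{\ipw}-\theta_N)\tod\mathcal N\{0,\Sigma(0)\}$;
\item[(c)] $\sqrt N(\hat\theta_{\sipw}-\theta_N)\tod\mathcal N\{0,\Sigma(\theta_0)\}$ if $\theta_N\to\theta_0$;
\item[(d)] $\Sigma(G)\le\Sigma(c)$ for every $c$, with equality if and only if $c=G$.
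\end{enumerate}
\end{theorem}

Liu and Fan write $B_{11}$, $B_{g1}$, $B_{gg}$ and $B_2$ for the limiting population means of $1/\pi_i$, $g_i/\pi_i$, $g_i^{\otimes2}/\pi_i$ and $g_i^{\otimes2}$. In that notation $V_{11}=B_{11}-1$, $V_{g1}=B_{g1}-\theta_0$ and $V_{gg}=B_{gg}-B_2$, which gives the variances in their Theorem 5. The equality clause there needs the same correction as before. For a counterexample, use Poisson sampling and let $(g_i,\pi_i)$ cycle through the four values of $(Y,X)$ in Remark \ref{equality}.

\begin{remark}\label{fixed}
Condition \ref{cond}(b) is automatic under Poisson sampling but restrictive when $n$ is fixed. In that case $\sum_{i\ne j}\cov(D_i,D_j)=-\sum_i\pi_i(1-\pi_i)$. As $a_i\ge1$, Condition \ref{cond} and the Cauchy--Schwarz inequality give
\[
(1-n/N)^2\le\Big\{\frac1N\sum_i\pi_i(1-\pi_i)\Big\}\Big\{\frac1N\sum_iu_i\Big\}\to0 .
\]
Fixed-size designs with a limiting sampling fraction below one are therefore excluded. However, our proof that $\hat\theta_{\elw}=\hat\theta_{\ipw}-G\Delta+o_p(N^{-1/2})$ uses only non-positive covariances, Condition \ref{cond}(c), and the last column of \eqref{V} with $V_{11}>0$. Under these weaker assumptions, any central limit theorem for the IPW vector $\tilde F(v)$ at rate $\sqrt N$ yields one for ELW.
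\end{remark}

\section{Discussion}\label{sec4}

The proof rests on the fact that, by \eqref{weights}, ELW moves all the IPW weights in the same direction. The total absolute change is therefore exactly $|\Delta|$. This remains useful when $B_{11}=\infty$. The law of large numbers still gives $\Delta\toprob0$ in Problem \ref{prob-a}, so \eqref{bound} shows that ELW is consistent for every bounded $g$.

We have not treated the results of Liu and Fan on estimated propensity scores, resampling, or sampling with replacement. Proposition \ref{identity} holds unchanged for fitted scores, although the IPW averages in it then need their own analysis. Under sampling with replacement, the quantities that replace the $\pi_i$ may exceed one. The $u_i$ can then have both signs, and our proof of \eqref{bound} does not apply.

\section*{Supplementary material}

\subsection*{Proof of Proposition \ref{identity}}

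Multiply \eqref{weights} by $f_i$ and sum to get $\tilde F(f)=\hat F(f)+t\hat F(uf)$. For $f=1$ this says $\Delta=t\hat F(u)$, and $\hat F(u)>0$ on $E_N$. Eliminating $t$ gives \eqref{exact}. The ratio in \eqref{exact} is a mean of the $f_i$, $i\in S$, with non-negative weights proportional to $\hat p_iu_i$. Its norm is thus at most $\max_{i\in S}\|f_i\|$, which gives \eqref{bound}. \qed

\subsection*{Proof of Theorem \ref{main}}

Since $\e(W\mid Z)=1$ and $\e(W^2\mid Z)=1/\pi(Z)$, the variables $W$ and $Wg(Z)$ have means $1$ and $\theta_0$ and finite second moments. In particular, $\Delta=O_p(N^{-1/2})$. As $\alpha_0<1$, we have $B_{11}>1$ and $\pr\{D=1,\pi(Z)<1\}>0$, so $\pr(E_N)\to1$.

\medskip\noindent
{\it Step 1: the coefficient.}
Let $f$ be $u$ or $ug$. Then $R=D\|f(Z)\|$ is at most $W$ or $\|Wg(Z)\|$, respectively, so $\e(R^2)<\infty$. For every $\varepsilon>0$,
\[
\pr\Big(\max_iD_i\|f_i\|>\varepsilon\sqrt N\Big)
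\le N\pr(R>\varepsilon\sqrt N)
\le\varepsilon^{-2}\e\{R^2I(R>\varepsilon\sqrt N)\}\to0 .
\]
Hence \eqref{bound} gives $\hat F(f)-\tilde F(f)=O_p(N^{-1/2})\,o_p(N^{1/2})=o_p(1)$. Also $\tilde F(f)\toprob\e\{f(Z)\}$ by the law of large numbers, because $\|Wf(Z)\|=WR$ is a product of square-integrable variables. Therefore
\[
\hat G=\frac{\hat F(ug)}{\hat F(u)}\toprob\frac{\e\{u(Z)g(Z)\}}{\e\{u(Z)\}}
=\frac{B_{g1}-\theta_0}{B_{11}-1}=G .
\]

\medskip\noindent
{\it Step 2: normality.}
Each of the three estimators has the form $\hat\theta=\tilde F(g)-\hat c\Delta$ with $\hat c\toprob c$. For ELW, $\hat c=\hat G$ by \eqref{exact}, and $c=G$. For IPW, $\hat c=c=0$. For SIPW, $\hat c=\hat\theta_{\sipw}$ because $(1+\Delta)\hat\theta_{\sipw}=\tilde F(g)$, and $c=\theta_0$. In each case
\[
\sqrt N(\hat\theta-\theta_0)
=\frac1{\sqrt N}\sum_{i=1}^N\{W_ig_i-\theta_0-c(W_i-1)\}-(\hat c-c)\sqrt N\Delta
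\tod\mathcal N\{0,\Sigma(c)\}
\]
by the central limit theorem and Slutsky's theorem.

\medskip\noindent
{\it Step 3: the variances.}
We have $\var(W)=B_{11}-1$ and $\cov\{Wg(Z),W\}=B_{g1}-\theta_0=(B_{11}-1)G$. Thus
\begin{align*}
\Sigma(c)&=B_{gg}-\theta_0^{\otimes2}-c(B_{g1}-\theta_0)^\top-(B_{g1}-\theta_0)c^\top+(B_{11}-1)c^{\otimes2}\\
&=B_{gg}-\theta_0^{\otimes2}-(B_{11}-1)G^{\otimes2}+(B_{11}-1)(c-G)^{\otimes2}.
\end{align*}
Taking $c=G$, $0$ and $\theta_0$ gives the formulas in (a)--(c). The last term is positive semidefinite and vanishes exactly when $c=G$, which proves (d). \qed

\subsection*{Proof of Theorem \ref{wor}}

The steps are the same, but the bound on the maximum and the two limit theorems for IPW must now be checked under dependence. Non-positive covariances give $\e(\Delta^2)\le N^{-2}\sum_iu_i$, so $\Delta=O_p(N^{-1/2})$ by \eqref{V}.

\medskip\noindent
{\it Step 1: the coefficient.}
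Let $f_i$ be the positive part, or the negative part, of a fixed coordinate of $u_iv_i$. Then $0\le f_i\le a_i(1-\pi_i)$. Fix $\varepsilon>0$ and let $L=\{i:f_i\ge\varepsilon\sqrt N\}$. For $i\in L$, the event $D_i=1$ implies $a_i|D_i-\pi_i|\ge\varepsilon\sqrt N$. So Condition \ref{cond}(c) gives $\rho_N=N^{-1}\sum_{i\in L}\pi_ia_i^2\to0$, and
\[
\pr\Big(\max_iD_if_i\ge\varepsilon\sqrt N\Big)\le\sum_{i\in L}\pi_i\le\rho_N/\varepsilon^2\to0 .
\]
Using $\pi_ia_i\ge1$ in the first line below and non-positive covariances in the second,
\begin{align*}
\e\Big|\frac1N\sum_{i\in L}(W_i-1)f_i\Big|&\le\frac2N\sum_{i\in L}a_i\le2\rho_N\to0,\\
\e\Big\{\frac1N\sum_{i\notin L}(W_i-1)f_i\Big\}^2&\le\frac1{N^2}\sum_{i\notin L}u_if_i^2\le\frac{\varepsilon^2}N\sum_{i=1}^Nu_i\to\varepsilon^2V_{11}.
\end{align*}
As $\varepsilon$ is arbitrary, $\tilde F(f)-N^{-1}\sum_if_i\toprob0$. Combining the coordinates and using \eqref{V}, we obtain $\tilde F(u)\toprob V_{11}$, $\tilde F(ug)\toprob V_{g1}$ and $\max_iD_i\|u_iv_i\|=o_p(N^{1/2})$. In particular, $\pr(E_N)=\pr\{\tilde F(u)>0\}\to1$. Now \eqref{bound} gives $\hat G\toprob G$, and \eqref{exact} gives the approximation in Remark \ref{fixed}.

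\medskip\noindent
{\it Step 2: normality.}
We use the following inequality of \citet{Newman1984}. If $D_1,\ldots,D_N$ are linearly negatively dependent with finite variances, then for all real $b_1,\ldots,b_N$,
\[
\Big|\e\exp\Big(\mathrm{i}\sum_jb_jD_j\Big)-\prod_j\e\exp(\mathrm{i}b_jD_j)\Big|
\le\sum_{j<k}|b_jb_k\cov(D_j,D_k)| .
\]
Fix $r\in\mathbb{R}^{q+1}$ and take $b_j=N^{-1/2}r^\top v_j/\pi_j$, so that $|b_j|\le N^{-1/2}\|r\|a_j$. The right side tends to zero by Condition \ref{cond}(b). The limiting characteristic function of $\sqrt N\{\tilde F(v)-\e\tilde F(v)\}$ at $r$ may therefore be computed as if the $D_j$ were independent.

For independent $D_j$, the variances of the terms $b_j(D_j-\pi_j)$ sum to $r^\top Vr+o(1)$ by \eqref{V}. Since $|D_j-\pi_j|\le1$, Condition \ref{cond}(c) implies Lindeberg's condition for these terms. The limit is thus $\exp(-r^\top Vr/2)$, and
\[
\sqrt N\begin{pmatrix}\tilde F(g)-\theta_N\\ \Delta\end{pmatrix}\tod\mathcal N(0,V).
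\]
As in the proof of Theorem \ref{main}, each estimator equals $\tilde F(g)-\hat c\Delta$, where $\hat c$ tends in probability to $G$, $0$ or $\theta_0$. Slutsky's theorem gives (a)--(c), and (d) follows from \eqref{sigmaB}. \qed

\end{document}
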